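# Dimension-Free Linear Convergence for k-Support-Norm Regularized Minimization via a Sliding Fully Corrective Frank-Wolfe Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. [2016] proved linear convergence of k-FCFW, a fully corrective Frank-Wolfe method for k-support-norm regularized minimization, under a uniform lower bound on the singular values of the matrix of generated atoms. We remove this hypothesis. After adding one step, which moves the stored atoms within their own supports, the method reaches accuracy $\epsilon$ in $O\big((1+k\bar s(L/\rho+L/\lambda))\ln(1/\epsilon)\big)$ iterations. Here $\bar s$ is the sparsity of the solution, $L$ the smoothness constant, $\lambda$ the regularization parameter, and $\rho$ a restricted strong convexity or quadratic growth constant. The rate is global, is free of the dimension $p$, and needs no strict complementarity. We also analyze k-FCFW without the added step. It converges linearly for every smooth convex loss, with a factor $\binom pk$ in the iteration count, and this factor is nearly tight. On a strongly convex instance with $p=3k$ and constant condition number, k-FCFW needs more than $2^k$ iterations to reach an accuracy that the new method attains in $O(k^3)$.

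## 1 Introduction

Sparse prediction with correlated features calls for a regularizer that selects variables less aggressively than the $\ell_1$ norm. The k-support-norm of Argyriou et al. [2012] serves this purpose. For $w\in\mathbb R^p$ it is

$$\|w\|_k^{sp}:=\min\Big\{\sum_j\|v_j\| \;:\; w=\sum_j v_j,\ \|v_j\|_0\le k\Big\},$$

where $\|\cdot\|$ is the Euclidean norm. We study the problem

$$F^*:=\min_w F(w),\qquad F(w):=f(w)+\lambda(\|w\|_k^{sp})^2, \tag{1}$$

where $\lambda>0$ and $f$ is convex with $L$-Lipschitz gradient ($L$-smooth).

**Motivation** The k-FCFW algorithm of Liu et al. [2016] solves (1) without a proximity operator. Each iteration forms an atom from the $k$ largest gradient entries and then re-optimizes the weights of all stored atoms. Their main theorem gives a linear rate under restricted strong convexity and one further hypothesis. The matrix $M^{(t)}$, whose columns are the generated atoms and the atoms of an optimal decomposition, must satisfy $\sigma_{\min}(M^{(t)})\ge\bar\beta>0$ for all $t$, and the rate degrades with $\bar\beta$.

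As it is used in their proof, this hypothesis makes the columns linearly independent. Even if the initial zero atom is ignored, it allows at most $p$ distinct atoms in the whole run. It therefore leaves open what rate holds in terms of the problem alone.

**Challenge and Contribution** The k-support-norm ball has exponentially many curved pieces joined by flat faces. Neither the theory for polytopes nor the theory for strongly convex sets applies to it. A stored atom can be poor because its support is wrong, or because its entries came from an outdated gradient. We show that the Frank-Wolfe step deals efficiently with the first defect, while the second can cost exponential time. Our results are as follows.

- **A dimension-free rate (Theorem 1).** We add a step that updates the entries of the stored atoms. The gradient, the top-$k$ selection and the size of the subproblem are as in k-FCFW. The rate depends only on $k$, $\bar s$, $L/\rho$ and $L/\lambda$, and does so polynomially. The singular value hypothesis disappears, and restricted strong convexity may be replaced by quadratic growth.
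- **An unconditional rate for k-FCFW (Theorem 2).** The original algorithm converges linearly with neither the singular value hypothesis nor any strong convexity.
- **A nearly matching lower bound (Theorem 3).** The original algorithm can need exponentially many iterations in $k$ on well-conditioned losses. Hence no analysis of it can give the rate of Theorem 1.

## 2 Related Work

### 2.1 k-Support-Norm Regularized Learning

Argyriou et al. [2012] gave a closed form for the norm and solved (1) by an accelerated proximal gradient method. Faster routines for the proximity operator appear in [Lai et al., 2014; McDonald et al., 2014]. With that operator and a globally $\rho$-strongly convex loss, acceleration gives $O(\sqrt{L/\rho}\ln(1/\epsilon))$ iterations, and we do not claim to improve that bound. Like Liu et al. [2016], we study methods that add one $k$-sparse atom per iteration, so that the $t$-th iterate has at most $kt$ nonzero entries.

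### 2.2 Frank-Wolfe Method

Lacoste-Julien and Jaggi [2015] proved global linear rates on polytopes, and we use their observation that full correction equalizes the active atoms. Garber and Meshi [2016] replaced the dimension by the sparsity of the solution on certain 0/1 polytopes. Shalev-Shwartz et al. [2010] proved linear rates against arbitrary sparse competitors for greedy coordinate selection.

Outside polytopes, Bredies et al. [2021] obtain an asymptotic linear rate for a fully corrective method under nondegeneracy assumptions on the dual solution. The result closest in spirit to Theorem 1 is that of Garber [2026]. It is a global dimension-free rate on the spectrahedron without strict complementarity, obtained with a step that rotates a component of the iterate. That rate depends on the smallest nonzero eigenvalue of the solutions, whereas ours has no analogous dependence. For general convex sets, Halbey et al. [2027] attain logarithmic dependence on $1/\epsilon$ by localization, with a number of linear minimizations of order $p^2$ up to logarithms.

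Moving stored atoms is a known device [Boyd et al., 2017; Denoyelle et al., 2019], and we borrow the word "sliding" from the latter paper. Our contribution is the global rate that one explicit sliding step yields. To our knowledge it is the first dimension-free polynomial linear rate for a Frank-Wolfe method on (1) without a nondegeneracy assumption.

Fully corrective methods are dual to cutting-plane methods. The proof of Theorem 2 adapts the argument of Zhang and Sra [2025] and Lin and Zhang [2026] for bundle methods, which pairs two queries lying in the same smooth piece. Among lower bounds, De Loera et al. [2018] showed that Wolfe's method, which discards inactive points, can take exponential time on specially constructed polytopes. In Theorem 3 the regularizer is fixed and every atom is kept.

## 3 The Sliding k-FCFW Method

We describe the method in §3.1 and state its rate in §3.2.

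### 3.1 Algorithm Description

For $S\subseteq\{1,\dots,p\}$, let $y_S$ be the vector $y$ with its entries outside $S$ set to zero, and let $1_S$ be the indicator vector of $S$. A *top-$k$ set* of $y$ indexes $k$ entries of largest magnitude, with ties broken arbitrarily. Each stored atom $u_j$ carries a label $S_j\supseteq\operatorname{supp}(u_j)$ of size $k$.

> **Algorithm 1: Sliding k-FCFW.**
>
> **Input:** $f$, $k$, $\lambda$, and $\gamma=\lambda/(L+\lambda)$.
>
> **Initialization:** $w^{(0)}=u_0=0$ and $\alpha_0=1$. The label $S_0$ is the set $S_1$ selected in the first iteration.
>
> **For** $t=1,2,\dots$:
>
> (S1) Compute $y=-\nabla f(w^{(t-1)})/(2\lambda)$.
>
> (S2) Select a top-$k$ set $S_t$ of $y$ and put $u_t=y_{S_t}$.
>
> (S3) For $j<t$, replace $u_j$ by $(1-\gamma)u_j+\gamma\,y_{S_j}$.
>
> (S4) Choose a probability vector $\alpha\in\mathbb R^{t+1}$ minimizing $f\big(\sum_j\alpha_ju_j\big)+\lambda\sum_j\alpha_j\|u_j\|^2$.
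>
> (S5) Put $w^{(t)}=\sum_j\alpha_ju_j$.

Setting $\gamma=0$ gives exactly k-FCFW. The new step (S3) takes $O(kt)$ operations, the cost of forming $\sum_j\alpha_ju_j$ once.

### 3.2 Convergence Analysis

Write $D(w',w):=f(w')-f(w)-\langle\nabla f(w),w'-w\rangle$. The rate holds under either of two conditions.

**Definition 1** (Growth conditions). *Let $\rho>0$ and $\bar s\ge1$. Each condition specifies a target value $\bar F$.*

- **(RSC)** *We have $\bar F=F(\bar w)$ for some vector $\bar w$, not necessarily optimal, with $\|\bar w\|_0\le\bar s$. Moreover $D(w',w)\ge\frac\rho2\|w'-w\|^2$ whenever $\|w'-w\|_0\le s+\bar s$, where $s$ bounds the sparsity of the iterates of the run.*
- **(QG)** *We have $\bar F=F^*$, and every minimizer of $F$ has at most $\bar s$ nonzero entries. Moreover $F(w)-F^*\ge\frac\rho2\operatorname{dist}(w,\arg\min F)^2$ whenever $F(w)\le F(0)$.*

Condition (RSC) with $\bar w$ optimal is the curvature assumption of Liu et al. [2016]. For a run of $t$ iterations one can always take $s=kt$.

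Dividing $F$ by $2\lambda$ does not change the iterates. In the lemmas and in all proofs we therefore take $\lambda=1/2$, and the constants $L$ and $\rho$ become

$$\kappa:=L/(2\lambda),\qquad \mu:=\rho/(2\lambda),\qquad\text{so that}\quad\gamma=1/(1+2\kappa).$$

A *mixture* is a finite family $(\alpha_j,u_j,S_j)$ in which $\alpha$ is a probability vector, $\operatorname{supp}(u_j)\subseteq S_j$ and $|S_j|\le k$. An atom is *active* if $\alpha_j>0$. The *mean* and the *value* of the mixture are

$$w=\sum_j\alpha_ju_j,\qquad G=f(w)+\tfrac12\sum_j\alpha_j\|u_j\|^2.$$

Let $y=-\nabla f(w)$ and let $S$ be a top-$k$ set of $y$. The *score* of a vector $u$ is $\psi(u):=\langle y,u\rangle-\frac12\|u\|^2$. If $u$ is supported in $T$, then

$$\psi(u)=\tfrac12\|y_T\|^2-\tfrac12\|u-y_T\|^2. \tag{2}$$

Thus $y_S$ has the largest score among all $k$-sparse vectors. The mean score, the *gap* and the *staleness* of the mixture are

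$$H:=\sum_j\alpha_j\psi(u_j),\qquad g:=\tfrac12\|y_S\|^2-H,\qquad E:=\tfrac12\sum_j\alpha_j\|u_j-y_{S_j}\|^2.$$

The first lemma collects standard facts. Part (a) is essentially Lemma 1 of Liu et al. [2016].

**Lemma 1.** *(a) Every mixture satisfies $F(w)\le G$. Every vector $\bar w$ is the mean of a mixture of value $F(\bar w)$ whose labels lie in $\operatorname{supp}(\bar w)$.*

*(b) Let a second mixture have mean $w'$, value $G'$ and mean score $H'$, with scores still computed from $y=-\nabla f(w)$. Then*

$$G'-G=D(w',w)-(H'-H). \tag{3}$$

*In particular, $G-F^*\le g$.*

*(c) For fixed atoms, the weights minimize $G$ if and only if every active atom has the largest score among these atoms. In that case every active atom has score $H$.*

The next two lemmas concern the mixture held by Algorithm 1 at the start of an iteration. Lemma 2 shows that large staleness gives progress through (S3). Lemma 3 is the main geometric estimate. It shows that when the staleness is small, the Frank-Wolfe direction is short relative to the gap.

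**Lemma 2.** *The value $G^+$ at the end of the iteration satisfies, for every $\eta\in[0,1]$,*

$$G-G^+\ge(1-\eta)\gamma E+\eta g-\kappa\eta^2\|y_S-w\|^2 .$$

**Lemma 3.** *Assume (RSC) or (QG). If $\Delta:=G-\bar F>0$ and $E\le\Delta/4$, then*

$$\|y_S-w\|^2\le(K+1)\frac{g^2}{\Delta},\qquad K:=64\,k\bar s\Big(1+\frac2\mu\Big).$$

The lemmas are proved in Appendices A.1–A.3. We state the main result in the original scaling.

**Theorem 1.** *Let $f$ be convex and $L$-smooth, and assume (RSC) or (QG) with $\bar F<F(0)$. Then Algorithm 1 satisfies $F(w^{(t)})\le\bar F+\epsilon$ whenever*

$$t\ge\frac1\zeta\ln\frac{F(0)-\bar F}{\epsilon},\qquad \frac1\zeta:=4+512\,k\bar s\Big(\frac L\rho+\frac L\lambda\Big).$$

The proof is in Appendix A.4.

**Remark 1.** *The bound involves no singular values, no gap between gradient entries and no lower bound on the nonzero entries of the solution. The algorithm does not need to know $\bar s$ or $\rho$. Under (RSC) it competes with every sparse vector, so the theorem remains informative when the minimizer is dense.*

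**Remark 2.** *Condition (QG) holds, for some $\rho>0$, for least squares with an arbitrary design matrix. In that case $F$ is convex and piecewise quadratic, by the closed form of the norm in [Argyriou et al., 2012]. Such a function satisfies $\operatorname{dist}(w,\arg\min F)\le c\,(e+\sqrt e)$ with $e=F(w)-F^*$ and a constant $c$ [Li, 1995]. This gives quadratic growth on each sublevel set.*

**Remark 3.** *Step (S4) may be inexact, in the manner of [Lacoste-Julien and Jaggi, 2015]. It suffices that (i) the new weights are at least as good as every convex combination of the old weights and the unit weight on $u_t$, and (ii) at the new point, every active atom has score at least $H-g$. Lemma 2 uses only (i). Under (ii), the right side of (6) below becomes $2g$, which multiplies $K$ by four. Theorem 1 then holds with $2048$ in place of $512$.*

## 4 Worst-Case Comparison with k-FCFW

We compare the two methods through their worst-case behavior and report no numerical experiments. First, for the original algorithm, both hypotheses of Liu et al. [2016] beyond convexity and smoothness can be dropped.

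**Theorem 2.** *Let $f$ be convex and $L$-smooth. Then k-FCFW satisfies, for all $t\ge0$,*

$$F(w^{(t)})-F^*\le\Big(\frac{L}{L+2\lambda}\Big)^{\lfloor t/\binom pk\rfloor}\big(F(0)-F^*\big).$$

The binomial coefficient cannot be replaced by a polynomial in $p$ and $k$, even under strong convexity.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $q\ge2$ and $p\ge k(q+1)$ be integers, and let $\lambda>0$. There is a $C^\infty$ loss $f$ on $\mathbb R^p$ that is $L$-smooth and $\rho$-strongly convex, with $L=4\lambda$ and $L/\rho=32q^2$, such that the minimizer of $F$ has $kq$ nonzero entries and every run of k-FCFW satisfies*

$$F(w^{(t)})-F^*> q^{-Ck}\big(F(0)-F^*\big)\qquad\text{for all }t\le q^k .$$

*No ties occur in the top-$k$ selections of these iterations.*

The proofs are in Appendices A.5 and A.6.

**Remark 4.** *Take $q=2$ and $p=3k$, so that $L/\rho=128$, $L/\lambda=4$ and $\bar s=2k$. To reach relative accuracy $2^{-Ck}$, k-FCFW needs more than $2^k$ iterations. By Theorem 1, Algorithm 1 needs $O(k^3)$.*

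**Remark 5.** *Fix $L=4\lambda$ and $p\ge3k$, and put $q=\lfloor p/k\rfloor-1$. Consider the best coefficient of $\ln(1/\epsilon)$ in an iteration bound for k-FCFW that holds for all such losses and all relative accuracies $\epsilon\le1/2$. By Theorems 2 and 3 it lies between $\Omega\big(q^k/(k\ln q)\big)$ and $O\big(\binom pk\big)\le O\big((2eq)^k\big)$. For fixed $k$ it is therefore of order $p^k$, up to a factor $\ln p$.*

## 5 Conclusion

One sliding step gives the fully corrective Frank-Wolfe method a global, dimension-free linear rate for k-support-norm regularized minimization, with no assumption on the generated atoms. Without that step the method still converges linearly on every smooth convex loss, but its worst-case iteration count is exponential in $k$. We do not know whether the factor $k\bar s$ in Theorem 1 is the best possible.

## A Appendix

Throughout, $\lambda=1/2$ and $\odot$ denotes the entrywise product. For a mixture put $z:=\sum_j\alpha_j1_{S_j}\in[0,1]^p$. By (2) and Jensen's inequality,

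$$H=\tfrac12\sum_iy_i^2z_i-E,\qquad\|z\odot y-w\|^2\le2E. \tag{4}$$

These relations hold for any vector $y$, provided $H$ and $E$ are computed from that vector.

### A.1 Proof of Lemma 1

(a) We have $\|w\|_k^{sp}\le\sum_j\alpha_j\|u_j\|$, so $F(w)\le G$ by Jensen's inequality.

For $\bar w\ne0$, take a decomposition $\bar w=\sum_jv_j$ that attains the norm. Zeroing the entries outside $\operatorname{supp}(\bar w)$ preserves the sum and increases no $\|v_j\|$. Do this, discard the zero terms, and put $\alpha_j=\|v_j\|/\|\bar w\|_k^{sp}$, $u_j=v_j/\alpha_j$ and $S_j=\operatorname{supp}(v_j)$. Every $u_j$ has Euclidean norm $\|\bar w\|_k^{sp}$, so the value is $F(\bar w)$. For $\bar w=0$, use the zero atom with the empty label.

(b) By definition, $G=f(w)+\langle y,w\rangle-H$ and $G'=f(w')+\langle y,w'\rangle-H'$. Subtracting gives (3). For the last claim, take a second mixture of value $F^*$ and use $D\ge0$ and $H'\le\frac12\|y_S\|^2$.

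(c) The value is convex in $\alpha$, and $\partial G/\partial\alpha_j=-\psi(u_j)$. The claim is the optimality condition on the simplex. ∎

### A.2 Proof of Lemma 2

Give weight $(1-\eta)\alpha_j$ to the moved atom $u_j+\gamma(y_{S_j}-u_j)$, and weight $\eta$ to $y_S$. These weights are feasible in (S4). Step (S3) multiplies $u_j-y_{S_j}$ by $1-\gamma$, so (2) gives

$$H'-H=(1-\eta)(2\gamma-\gamma^2)E+\eta g.$$

The new mean satisfies $w'-w=(1-\eta)\gamma(z\odot y-w)+\eta(y_S-w)$. By smoothness and (4),

$$D(w',w)\le\tfrac\kappa2\|w'-w\|^2\le2\kappa(1-\eta)\gamma^2E+\kappa\eta^2\|y_S-w\|^2.$$

Insert both relations in (3) and use $2\gamma-(1+2\kappa)\gamma^2=\gamma$. ∎

### A.3 Proof of Lemma 3

*Step 1: comparison with the target.* Under (QG), let $\bar w$ be the minimizer nearest to $w$. Under (RSC), $\bar w$ is given. Represent $\bar w$ as in Lemma 1(a). Let $\bar z,\bar H,\bar E$ be the quantities of that mixture, computed from the current vector $y=-\nabla f(w)$.

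By (3), $\bar H-H=\Delta+D(\bar w,w)$. Under (RSC) we have $D(\bar w,w)\ge\frac\mu2\|w-\bar w\|^2$. Under (QG) we have $\Delta\ge F(w)-F^*\ge\frac\mu2\|w-\bar w\|^2$. Put $d=\bar z-z$ and $P=\frac12\sum_iy_i^2d_i$. In both cases, by (4),

$$\tfrac34\Delta+\tfrac\mu8\|w-\bar w\|^2\le\bar H-H=P+E-\bar E. \tag{5}$$

Since $E\le\Delta/4$, it follows that $P>0$.

Let $Z=\min\{|y_i|:z_i>0\}$. The labels of the algorithm have size exactly $k$, so $\sum_iz_i=k$ and $\sum_id_i\le0$. Also, $d_i<0$ implies $z_i>0$ and hence $|y_i|\ge Z$. Therefore

$$2P\le\sum_i(y_i^2-Z^2)d_i\le\sum_{i\in I}(y_i^2-Z^2)d_i,\qquad I:=\{i:d_i>0,\ |y_i|>Z\}.$$

The set $I$ is nonempty and lies in $\operatorname{supp}(\bar w)$, and $z_i<1$ on $I$. Hence $Y:=\max\{|y_i|:z_i<1\}$ is well defined and $Y>Z$.

*Step 2: the gap controls $Y^2-Z^2$.* Let $\tau=\min_{i\in S}|y_i|$. Every active atom has score $H$ by Lemma 1(c). Using (2) and $|S|=|S_j|$, we obtain for every active $j$

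$$\tfrac12\sum_{i\in S\triangle S_j}|y_i^2-\tau^2|=\tfrac12\|y_S\|^2-\tfrac12\|y_{S_j}\|^2\le g. \tag{6}$$

If $Y>\tau$, an index attaining $Y$ lies in $S$ and is missing from some active label. So $Y^2-\tau^2\le2g$, and this is trivially true if $Y\le\tau$. If $Z<\tau$, an index attaining $Z$ lies in some active label and outside $S$. So $\tau^2-Z^2\le2g$ in all cases as well. Adding the two bounds gives $Y^2-Z^2\le4g$.

*Step 3: a bound on $Y$.* The function $x\mapsto x-Z^2/x$ is increasing for $x>0$. For $i\in I$ this gives

$$y_i^2-Z^2\le|y_i|\,\frac{Y^2-Z^2}{Y}\le\frac{4g|y_i|}Y.$$

Put $A=2g\sqrt{\bar s}/Y$. By Cauchy–Schwarz on $I$, then (4) for both mixtures, and then Young's inequality,

$$\begin{aligned}P\le A\|y\odot d\|&\le A\big(\|w-\bar w\|+\sqrt{2E}+\sqrt{2\bar E}\big)\\&\le\tfrac\mu8\|w-\bar w\|^2+E+\bar E+A^2(1+2/\mu).\end{aligned}$$

Combining this with (5) yields $\frac34\Delta\le2E+A^2(1+2/\mu)$. Thus $\Delta\le4A^2(1+2/\mu)$, which rearranges to

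$$4kY^2\le Kg^2/\Delta. \tag{7}$$

*Step 4: the length of the direction.* We claim that $|y_i|\le Y$ wherever $(1_S-z)_i\ne0$. This is clear if $z_i<1$. Otherwise $z_i=1$ and $i\notin S$. Since the entries of $z$ sum to $k$, some $i'\in S$ then has $z_{i'}<1$, and $|y_i|\le|y_{i'}|\le Y$.

Also $\|1_S-z\|^2\le\|1_S-z\|_1\le2k$. Hence, by (4),

$$\|y_S-w\|^2\le2\|y\odot(1_S-z)\|^2+2\|z\odot y-w\|^2\le4kY^2+4E.$$

By Lemma 1(b), $\Delta\le g$, so $4E\le\Delta\le g^2/\Delta$. Together with (7), this proves the lemma. ∎

### A.4 Proof of Theorem 1

By Lemma 2 with $\eta=0$, the value $G$ never increases. Consider an iteration that starts with $\Delta=G-\bar F>0$.

If $E>\Delta/4$, Lemma 2 with $\eta=0$ gives $G-G^+\ge\Delta/(4+8\kappa)$.

If $E\le\Delta/4$, put $\xi=1/(1+2\kappa(K+1))$ and $\eta=\xi\Delta/g$. Then $\eta\in[0,1]$ because $\Delta\le g$. Lemmas 2 and 3 give

$$G-G^+\ge\xi\Delta-\kappa\xi^2(K+1)\Delta\ge\frac{\xi\Delta}2=\frac{\Delta}{2+4\kappa(K+1)}.$$

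In the original scaling, the two denominators are

$$4+\frac{4L}\lambda\qquad\text{and}\qquad2+\frac{2L}\lambda+128k\bar s\frac L\lambda+512k\bar s\frac L\rho .$$

Both are at most $1/\zeta$. Hence $\max\{G-\bar F,0\}$ shrinks by at least the factor $1-\zeta$ in every iteration. The initial value is $F(0)$, so Lemma 1(a) gives $F(w^{(t)})-\bar F\le e^{-\zeta t}(F(0)-\bar F)$. ∎

### A.5 Proof of Theorem 2

Let $G_t$ be the value after $t$ iterations, and put $\Delta_t=G_t-F^*$ and $y^{(t)}=-\nabla f(w^{(t)})$. Since $\gamma=0$, all earlier atoms remain stored, and $\Delta_t$ is nonincreasing.

Let $r<t$. By Lemma 1(c), every stored atom has score at most $H$ at time $t$. So (3) and the standard inequality for smooth convex functions give

$$\Delta_r-\Delta_t\ge D(w^{(r)},w^{(t)})\ge\tfrac1{2\kappa}\|y^{(r)}-y^{(t)}\|^2 .$$

Suppose that the same set $S$ is selected for $y^{(r)}$ and $y^{(t)}$. The atom $y^{(r)}_S$ is stored at time $t$, so its score is at most $H$. By (2), the gap at time $t$ is then at most $\frac12\|y^{(r)}-y^{(t)}\|^2$. Lemma 1(b) gives $\Delta_t\le\kappa(\Delta_r-\Delta_t)$, that is, $\Delta_t\le\frac\kappa{1+\kappa}\Delta_r$.

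Among the times $0,\dots,t$, some set is selected at least $\lfloor t/\binom pk\rfloor+1$ times. Apply the last inequality to its consecutive occurrences, and note that $\kappa/(1+\kappa)=L/(L+2\lambda)$. ∎

### A.6 Proof of Theorem 3

We prescribe a trajectory of iterates and gradients that satisfies the optimality conditions of k-FCFW. Its first phase stores a family of slightly stale atoms. In its second phase, the selected supports count from $0$ to $q^k-1$ in base $q$. We then realize the trajectory by a small perturbation of a quadratic.

It suffices to treat $p=k(q+1)$. For each further coordinate, add $\frac12w_i^2$ to $f$; such a coordinate is never selected.

Put $N=q^k$, $\nu=1/(4q)$ and $\delta=N^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. In this proof, $O(\delta^j)$ denotes a quantity of norm at most $N^c\delta^j$, where $c$ is an absolute constant independent of $C_0$.

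**Step 1: the quadratic.** Write $*=q-1$. Index the coordinates by pairs $(l,a)$ with $0\le l<k$ and $a\in\{0,\dots,*\}\cup\{\diamond\}$. Conditions such as $a<*$ refer to numerical values of $a$ only. Let $\Sigma_l(w)=2w_{l,\diamond}+\sum_{a\le*}w_{l,a}$ and

$$Q(w)=\sum_l\Big[\frac\nu2(\Sigma_l-1)^2+\frac\nu2\sum_{a<*}(w_{l,a}-\delta q^l)^2+\frac{1-3\nu}2w_{l,\diamond}^2-\sum_{a\le*}w_{l,a}-(1-\nu)w_{l,\diamond}\Big].$$

The vector $\hat y(w):=-\nabla Q(w)$ has entries

$$\begin{aligned}\hat y_{l,*}&=1-\nu(\Sigma_l-1),\\ \hat y_{l,a}&=\hat y_{l,*}-\nu(w_{l,a}-\delta q^l)\qquad(a<*),\\ \hat y_{l,\diamond}&=1-\nu-2\nu(\Sigma_l-1)-(1-3\nu)w_{l,\diamond}.\end{aligned} \tag{8}$$

The Hessian is block diagonal, and its eigenvalues are at most $\nu(q+4)+1-3\nu\le3/2$. For a lower bound, the quadratic form of block $l$ is at least $\nu V$, where $V=\Sigma_l^2+w_{l,\diamond}^2+\sum_{a<*}w_{l,a}^2$. Cauchy–Schwarz gives $w_{l,*}^2\le(q+4)V$. So the eigenvalues are at least $\nu/(q+5)\ge1/(14q^2)$.

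We use the following sets of size $k$:

- $J=\{(l,\diamond):l<k\}$ and $B=\{(l,*):l<k\}$;
- $B_{l,a}$ for $a<*$, obtained from $B$ by replacing $(l,*)$ with $(l,a)$;
- $T(m)=\{(l,m_l):l<k\}$ for $0\le m<N$, where $m=\sum_lm_lq^l$ is the expansion in base $q$.

Put $\beta_a=1-\delta-(*-a)\delta^4$ for $a\le*$, and $M=k(q-1)$. List the atoms $\beta_a1_{B_{l,a}}$ in any order as $b_1,\dots,b_M$. Let $c_i$ be the unique coordinate in the support of $b_i$ outside $B$. Put $b_{M+1}=\beta_*1_B$ and $u=(1+\nu)1_J$.

Call a pair $(w,y)$ *valid* for a set of atoms if $w$ is a convex combination of those atoms in the set that have the largest score with respect to $y$. We now prescribe pairs $(w^{(t)},y^{(t)})$. Each will be valid for the zero atom together with the atoms selected from $y^{(0)},\dots,y^{(t-1)}$.

**Step 2: the first phase.**

*Time $0$.* Let $w^{(0)}=0$. Let $y^{(0)}$ equal $1+\nu$ on $J$ and $1+\nu-\delta$ elsewhere. The selected atom is $u$.

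*Time $1$.* Let $w^{(1)}=\frac121_J$. Let $y^{(1)}$ equal $(1+\nu)/2$ on $J$, agree with $b_1$ on its support, and equal $1-2\delta$ elsewhere. Both $0$ and $u$ have score zero, so the pair is valid. The selected atom is $b_1$.

*Time $j+1$, for $1\le j\le M$.* Let $w^{(j+1)}=\frac1j\sum_{i\le j}b_i$. Let $y^{(j+1)}$ equal $1-\nu$ on $J$, agree with $b_{j+1}$ on its support, and equal $1-2\delta$ on all other coordinates except $c_1,\dots,c_j$. For $i\le j$, choose the entry at $c_i$ so that $b_i$ has score exactly $k/2-\nu/j$. That entry is $1-\nu/j+O(\delta)$.

The atoms $0$ and $u$ have scores $0$ and $\frac k2(1-2\nu-3\nu^2)$. Both are less than $k/2-\nu/j$, so the pair is valid. The selected atom is $b_{j+1}$.

At each of these times the top-$k$ set is unique, and (8) gives

$$y^{(t)}-\hat y(w^{(t)})=O(\delta),\qquad0\le t\le M+1. \tag{9}$$

**Step 3: gradients in the second phase.** Fix $0\le m<N$ and let $t=M+2+m$. Put $\phi=\frac k2(1+\nu)^2$ and define

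$$\hat\tau_m=1+\nu\delta-\nu(1+\nu)m\delta^2,\qquad h=\hat\tau_m-\frac{\phi\delta^2}k,\qquad R(\tau)=\frac{k(\tau-h)^2}{2\tau}.$$

The quantities $h$ and $R$ depend on $m$. Write $y(T)=\sum_{i\in T}y_i$. For $|T|=k$ and $\tau>0$,

$$\psi(\tau1_T)\le\tfrac k2h^2\iff y(T)\le kh+R(\tau), \tag{10}$$

and equality on one side is equivalent to equality on the other. Call the atom *tight* in that case.

The function $R$ is convex on $(0,\infty)$, with minimum $R(h)=0$. We have $R(\beta_*)=\phi\delta^2+O(\delta^3)$. Put $\omega_a=R(\beta_a)-R(\beta_*)$. On $[\beta_0,\beta_*]$ the derivative $R'$ is negative and $O(\delta)$, so

$$\omega_0>\omega_1>\dots>\omega_*=0,\qquad\omega_0=O(\delta^5).$$

Define

$$\tau_m:=h+\frac1k\Big(R(\beta_*)+\sum_l\omega_{m_l}\Big)=\hat\tau_m+O(\delta^3),\qquad v_m:=\tau_m1_{T(m)}.$$

These definitions are not recursive in $m$, so the errors do not accumulate. They give $\tau_j-\tau_{j+1}\ge\nu\delta^2$ for $0\le j<N-1$. For $j\le m$ they also give $\tau_j>h$ and $R(\tau_j)=O(\delta^4)$.

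For $a<m_l$, let $j(l,a)<m$ be the integer with digits $m_i$ at the positions $i>l$, digit $a$ at position $l$, and digit $*$ at the positions $i<l$. Define $y=y^{(t)}$ by $y_{l,*}=\tau_m-\omega_{m_l}$ and

$$y_{l,a}-y_{l,*}=\begin{cases}\omega_a,&a\ge m_l,\\[2pt] R(\tau_{j(l,a)})-R(\beta_*)-\sum_{i>l}\omega_{m_i},&a<m_l.\end{cases} \tag{11}$$

The second case equals $-\phi\delta^2+O(\delta^3)$ and is negative. The entries on $J$ are set in Step 4, and they equal $1-\nu+O(\delta)$. Thus $y$ equals $\tau_m$ on $T(m)$, and all its other entries are positive and strictly smaller. The selected atom is $v_m$.

We now check (10) for the stored atoms, which are $0$, $u$, $b_1,\dots,b_{M+1}$ and $v_0,\dots,v_{m-1}$.

- We have $y(B)=kh+R(\beta_*)$, so $b_{M+1}$ is tight.
- By (11), the atom $\beta_a1_{B_{l,a}}$ is tight if $a\ge m_l$. It satisfies (10) strictly if $a<m_l$.
- By (11), every $v_{j(l,a)}$ with $a<m_l$ is tight.
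- Consider any other $j<m$. Let $l$ be the highest position at which $j$ and $m$ differ, and put $j'=j(l,j_l)$, so that $j<j'<m$. Then
$$y(T(j))-y(T(j'))=\sum_{i<l}(y_{i,j_i}-y_{i,*})\le k\omega_0=O(\delta^5).$$
By convexity, $R(\tau_j)-R(\tau_{j'})\ge R(h+\nu\delta^2)\ge\nu^2\delta^4/4$. Since $v_{j'}$ is tight, $v_j$ satisfies (10) strictly.
- The scores of $0$ and $u$ are $0$ and $\frac k2(1-2\nu-3\nu^2)+O(\delta)$. Both are less than $\frac k2h^2=\frac k2+O(\delta)$.

**Step 4: iterates in the second phase.** We form $w=w^{(t)}$ as a convex combination of tight atoms. Giving *mass* $x$ to an atom $\tau1_T$ means giving it weight $x/\tau$.

First, for each $(l,a)$ with $a<m_l$, give mass $\delta q^l+\phi\delta^2/\nu$ to $v_{j(l,a)}$. No other tight atom contains the coordinate $(l,a)$, so this mass is the value of $w_{l,a}$.

Second, for each $(l,a)$ with $m_l\le a<*$, give $\beta_a1_{B_{l,a}}$ the mass that makes $w_{l,a}=\delta q^l$. If $a>m_l$, this mass is $\delta q^l$. If $a=m_l$, it is

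$$\delta q^l-\sum_{i<l}m_i\big(\delta q^i+\phi\delta^2/\nu\big)\ge\delta-O(\delta^2)>0 .$$

The weights assigned so far sum to $O(\delta)$. Give the remaining weight to $b_{M+1}$. The pair $(w,y)$ is then valid.

Each atom $\tau1_T$ used here has $\Sigma_l(\tau1_T)=\tau$ for every $l$. The atoms $v_j$ have total weight $m\delta+O(\delta^2)$, and for them $\tau-\beta_*=(1+\nu)\delta+O(\delta^2)$. For the other atoms used, $\tau-\beta_*=O(\delta^4)$. Hence

$$\Sigma_l(w)=1-\delta+(1+\nu)m\delta^2+O(\delta^3). \tag{12}$$

By (8), $\hat y_{l,*}(w)=\hat\tau_m+O(\delta^3)$. Also $\hat y_{l,a}(w)-\hat y_{l,*}(w)$ equals $-\phi\delta^2$ for $a<m_l$ and $0$ for $a\ge m_l$. Set $y_{l,\diamond}:=\hat y_{l,\diamond}(w)=1-\nu+O(\delta)$. Comparing with (11), we get

$$y^{(t)}-\hat y(w^{(t)})=O(\delta^3),\qquad M+2\le t\le M+N+1. \tag{13}$$

**Step 5: realizing the trajectory.** Define $\bar w$ by $\bar w_{l,a}=\delta q^l$ for $a<*$, $\bar w_{l,\diamond}=0$ and $\Sigma_l(\bar w)=1$. The prescribed points are separated as follows.

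- Each first-phase point is at distance at least $1/(2M)$ from every other prescribed point and from $\bar w$. Indeed, for $1\le j\le M$, coordinate $c_j$ of $w^{(j+1)}$ is $1/j+O(\delta)$. The same coordinate is $0$ at all earlier times, and it is $O(\delta)$ in the second phase and at $\bar w$. The remaining comparisons involve $w^{(0)}$ or $w^{(1)}$ and follow from the coordinates $(0,\diamond)$ and $(0,*)$.
- Two distinct second-phase points differ by $\phi\delta^2/\nu\ge\delta^2$ in some coordinate.
- By (12), every second-phase point has $w_{0,*}-\bar w_{0,*}=-\delta+O(\delta^2)$. Its distance from $\bar w$ is therefore at least $\delta/2$.

Let $r_t=1/(5M)$ in the first phase and $r_t=\delta^2/3$ in the second. The closed balls of radius $r_t$ around the points $w^{(t)}$ are pairwise disjoint and avoid $\bar w$. Fix a $C^\infty$ function $\chi$ on $\mathbb R$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. Put

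$$f(w)=Q(w)-\sum_{t=0}^{M+N+1}\chi\Big(\frac{\|w-w^{(t)}\|^2}{r_t^2}\Big)\big\langle y^{(t)}-\hat y(w^{(t)}),\,w-w^{(t)}\big\rangle .$$

Then $-\nabla f(w^{(t)})=y^{(t)}$ for every prescribed $t$. The Hessian of the $t$-th summand has norm at most an absolute constant times $\|y^{(t)}-\hat y(w^{(t)})\|/r_t$, which is $O(\delta)$ by (9) and (13). The summands have disjoint supports. So all eigenvalues of $\nabla^2f$ lie in $[1/(16q^2),2]$, and we may take $L=2=4\lambda$ and $\rho=1/(16q^2)$.

By Lemma 1(c), validity shows that $w^{(t)}$ is the mean of an optimal mixture in (S4). Since $f$ is strictly convex, all optimal mixtures have the same mean. Since every top-$k$ set above is unique, induction on $t$ shows that every run of k-FCFW follows the prescribed trajectory.

Finally, $-\nabla f(\bar w)=\hat y(\bar w)$ equals $1-\nu$ on $J$ and $1$ elsewhere. The vector $\bar w$ is the mean of the atoms $1_{T(m)}$ with weights $\prod_l\bar w_{l,m_l}$. All these atoms have the largest possible score $k/2$, so this mixture has gap zero. By Lemma 1, $\bar w$ minimizes $F$, and it has $kq$ nonzero entries. Strong convexity gives

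$$F(w^{(t)})-F^*\ge\frac{\|w^{(t)}-\bar w\|^2}{32q^2}\ge\frac{\delta^2}{128q^2}\qquad(t\le M+N+1).$$

The gap at time $0$ gives $F(0)-F^*\le\frac k2(1+\nu)^2\le k$. The relative error is thus at least $\delta^2/(128kq^2)$, which exceeds $N^{-C}$ for a suitable absolute constant $C$. ∎
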